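\documentclass[twoside]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Disaggregation on the $\mathcal{C}^{\infty}$ Class
for Lower Semicontinuous Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dacunha-Castelle and Ferm\'{\i}n. It
says that a spectral density is a mixture of $\mathcal{C}^H$ densities
vanishing, with $H$ derivatives, at its singularities, provided that it is
$\mathcal{C}^H$ elsewhere, that the singularities have finitely many
accumulation points, and that its derivatives obey an exponential bound near
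them. We take the infimum of the density over a short window and then average.
An inclusion between three intervals replaces all estimates of derivatives.
The bound is not needed, and the argument represents every lower
semicontinuous spectral density as a countable mixture of
$\mathcal{C}^\infty$ short memory densities.\\
Keywords: Disaggregation; long memory; lower envelope; mixture of spectral
densities.
\end{abstract}

\section{Introduction}

Long memory is often explained as the combined effect of many components with
short memory, an idea popularized by Granger \cite{Granger}. Consider a
centered stationary process with spectral density $f$ and covariance
$$\gamma(t)=\widehat f(t)=\int_I e^{it\lambda}f(\lambda)\,d\lambda,$$
where $I=(-\pi,\pi]$ in discrete time and $I=\mathbb{R}$ in continuous time.
It has short memory (SM) when $|\gamma|$ is summable, respectively integrable,
and long memory (LM) otherwise.

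To aggregate, one draws i.i.d.\ parameters $Y^i$ from a probability $\mu$ on
$\mathbb{R}^s$, then independent elementary processes $Z^i$ with spectral
densities $g(\cdot,Y^i)$, and passes to the limit in
$N^{-1/2}\sum_{i\le N}Z^i$, see \cite{DF}. The spectral density of the limit
is the mixture
\begin{equation}\label{mix}
f(\lambda)=\int g(\lambda,y)\,d\mu(y).
\end{equation}
Disaggregation starts from $f$ and looks for $\mu$ and a measurable $g$ with
every $g(\cdot,y)$ in a prescribed class $\mathbb{G}$. We write
$f\in\mathcal{M}(\mathbb{G})$ if \eqref{mix} can be achieved in this way for
almost every $\lambda$. For $AR(1)$ components see \cite{CLP}, and for a
survey see \cite{LPPS}.

Dacunha-Castelle and Ferm\'{\i}n \cite[Theorems 1 and 2]{DF} treat densities
that are $\mathcal{C}^H$, $1\le H\le\infty$, outside a set $\Lambda$ with
finitely many accumulation points, under an exponential bound on the
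derivatives near $\Lambda$. They obtain $\mathcal{C}^H$ components that vanish
on $\Lambda$ with their first $H$ derivatives. Their method is to multiply $f$
by a ``killer kernel'' $\phi e^{-y\phi}$, with $\phi$ adapted to $\Lambda$ and
to the bound, and to estimate the derivatives of the product. When $\Lambda$
is infinite, they order its points and patch together one kernel for each gap.
We know of no other published proof.

Our aim is to prove this result without those steps. We smooth the local
infima of $f$, and this gives at once $\mathcal{C}^\infty$ functions that
increase to $f$ outside $\overline\Lambda$. Their successive differences are
the components. The density is never differentiated, no kernel has to be
fitted to it, and finite and infinite $\Lambda$ are treated together. The only
fact about smoothness that we use is that the convolution of a locally
integrable function with a compactly supported $\mathcal{C}^\infty$ function
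is $\mathcal{C}^\infty$. The conclusion is also stronger: continuity of $f$
outside a closed null set suffices, and the components are
$\mathcal{C}^\infty$ even when $H$ is finite.

The ingredients are classical. The closest earlier argument is
\cite[Lemma 1]{DF}. There a lower semicontinuous (l.s.c.) density is written
as an increasing limit of continuous functions, as in Baire's theorem, and the
sequence is telescoped with weights $2^{-n}$. We borrow this last step, but do
not use the lemma. Local infima also go back to Baire, see \cite{Anguelov}.
Leaving a margin before convolving is the usual way to build cutoff functions,
see \cite[Section 1.4]{Hormander}. We regard the existence of increasing
smooth approximations to l.s.c.\ functions as folklore. Our contribution is to
observe that one explicit approximation proves the whole disaggregation
theorem.

Section 2 fixes conventions and recalls why semicontinuity is necessary. The
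complete proof consists of Theorems \ref{lsc} and \ref{main} in Section 3.
Section 4 recovers the obstruction to analytic components found in \cite{DF}.

\section{A Necessary Condition for Disaggregation in SM}

A spectral density is a measurable function $f:\mathbb{R}\to[0,\infty]$ that
is integrable on $I$ and, in discrete time, $2\pi$-periodic. In discrete time,
sets of frequencies are also extended periodically, and a singularity created
at $\pi$ by periodic extension is counted with the others. We denote by
$\mathcal{C}^H$ the class of spectral densities with $H$ continuous
derivatives. By Fourier inversion an SM density has a continuous version, and
$\mathbb{SM}\subset\mathcal{C}^0$ denotes the class of these versions.

The following observation is from \cite{DF}. It explains the hypothesis of
Theorem \ref{lsc} and plays no part in its proof.

\begin{lemma}\label{nec}
Every $f\in\mathcal{M}(\mathcal{C}^0)$ agrees almost everywhere with an
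l.s.c.\ spectral density.
\end{lemma}

\begin{proof}
If $\lambda_i\to\lambda$, then
$\int g(\lambda,y)\,d\mu(y)\le\liminf_i\int g(\lambda_i,y)\,d\mu(y)$ by
Fatou's lemma. So the right side of \eqref{mix} is l.s.c.
\end{proof}

\section{Disaggregation on the $\mathcal{C}^{\infty}$ Class by Local Infima}

We first recall the classes used in \cite{DF}. Throughout, $1\le H\le\infty$
and $l$ is a nonnegative integer.

\begin{definition}
For a set of frequencies $\Lambda$, the class $F^H_\Lambda$ consists of the
$g\in\mathcal{C}^H$ such that $g^{(l)}=0$ on $\Lambda$ for all $l\le H$.
\end{definition}

\begin{definition}
Suppose that a spectral density $f$ has $H$ continuous derivatives outside
$\Lambda$, and that for some $a,q\in(0,1)$
\begin{equation}\label{growth}
\lim_{\lambda\to\lambda_j}e^{-a|\lambda-\lambda_j|^{-q}}|f^{(l)}(\lambda)|=0
\qquad(\lambda_j\in\Lambda,\ l\le H).
\end{equation}
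Then $f\in S^H$ if $\Lambda$ is finite, and $f\in T^H$ if $\Lambda$ is
countably infinite with finitely many accumulation points.
\end{definition}

Fix an even $\mathcal{C}^\infty$ probability density $K$ supported in
$[-1,1]$, for example a multiple of $e^{-1/(1-u^2)}1_{(-1,1)}(u)$. The same
$K$ serves for every $f$.

\begin{theorem}\label{lsc}
Let $f$ be an l.s.c.\ spectral density. There are $g_n\in\mathcal{C}^\infty$,
each vanishing in a neighborhood of every zero of $f$, such that
$$f(\lambda)=\sum_{n\ge1}2^{-n}g_n(\lambda)\qquad\text{for all }\lambda.$$
\end{theorem}

\begin{proof}
For $r>0$ let
$$m_r(\lambda)=\inf_{|x-\lambda|<r}f(x).$$
This function is measurable, because $\{m_r<c\}$ is a union of open intervals,
and locally integrable, because $0\le m_r\le f$. Lower semicontinuity says
precisely that $m_r\uparrow f$ as $r\downarrow0$.

Put $f_0=0$ and, for $n\ge1$ and $r=3^{-n}$,
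$$f_n(\lambda)=\int_{-1}^{1}m_{2r}(\lambda-ru)\,K(u)\,du.$$
This is the convolution of $m_{2r}$ with $r^{-1}K(\cdot/r)$, so it is
infinitely differentiable, and it is periodic when $f$ is. For $|u|\le1$,
$$(\lambda-r,\lambda+r)\subset(\lambda-ru-2r,\lambda-ru+2r)
\subset(\lambda-3r,\lambda+3r).$$
Taking the infimum of $f$ on each interval and averaging in $u$ gives
\begin{equation}\label{sandwich}
m_{3r}\le f_n\le m_r,\qquad r=3^{-n}.
\end{equation}
The upper bound for $f_n$ is the lower bound for $f_{n+1}$, and both bounds
tend to $f$. Hence $f_n\uparrow f$. The upper bound also shows that $f_n=0$ at
distance less than $r$ from any zero of $f$. So $g_n=2^n(f_n-f_{n-1})$, which
satisfies $0\le g_n\le2^nf_n\le2^nf$, has all the required properties.
\end{proof}

Both disaggregation theorems of \cite{DF} follow.

\begin{theorem}\label{main}
Suppose that $\overline\Lambda$ has Lebesgue measure zero and that the
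spectral density $f$ is continuous outside $\overline\Lambda$. Then
$f\in\mathcal{M}(F^\infty_\Lambda)$, with \eqref{mix} valid at every
$\lambda\notin\overline\Lambda$. In particular, if $1\le H\le\infty$ and
$f\in S^H$ or $f\in T^H$, with singular set $\Lambda$, then
$$f\in\mathcal{M}(F^H_\Lambda)\subset\mathcal{M}(\mathcal{C}^H).$$
\end{theorem}

\begin{proof}
Redefine $f$ to be $0$ on $\overline\Lambda$. It is now l.s.c., since at each
point it is either continuous or at its minimum. Theorem \ref{lsc} gives
\eqref{mix} with $\mu\{n\}=2^{-n}$ and $g(\cdot,n)=g_n$. Each $g_n$ vanishes
near $\Lambda$, so $g_n\in F^\infty_\Lambda\subset F^H_\Lambda$. For $f$ in
$S^H$ or $T^H$, the set $\overline\Lambda$ is countable and hence null.
\end{proof}

The exclusion of $\overline\Lambda$ is forced by the statement, here as in
\cite{DF}: every mixture of elements of $F^H_\Lambda$ vanishes there. This
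completes the proof of the main result. We turn to some complements.

\begin{example}
In discrete time, let $0<d<1$. Theorem \ref{main} applies to the fractional
density $|\sin(\lambda/2)|^{-d}$. It applies equally to
$|\lambda|^{-d}(2+\sin e^{1/|\lambda|})$, $\lambda\in I$, whose first
derivative violates \eqref{growth}.
\end{example}

\begin{example}
In discrete time, let $0<d<1$ and let $(\lambda_j)_{j\ge1}$ be dense in $I$.
The density $\sum_j2^{-j}|\sin((\lambda-\lambda_j)/2)|^{-d}$ is unbounded on
every interval. It is l.s.c., so Theorem \ref{lsc} applies.
\end{example}

The construction also gives the decay of the covariances directly. This
matters in continuous time, where smoothness alone does not imply SM.

\begin{corollary}
The covariance of each $g_n$ constructed in Theorem \ref{lsc} is
$O(|t|^{-k})$ for every $k$. Consequently
$\mathcal{M}(\mathcal{C}^\infty)=\mathcal{M}(\mathbb{SM})
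=\mathcal{M}(\mathcal{C}^0)$, and this class consists of the densities that
agree almost everywhere with an l.s.c.\ spectral density.
\end{corollary}

\begin{proof}
Let $\widehat K(t)=\int_{-1}^1e^{itu}K(u)\,du$, which is $O(|t|^{-k})$ for
every $k$ by integration by parts. With $r=3^{-n}$, Fubini's theorem gives
$$|\widehat{f_n}(t)|=|\widehat{m_{2r}}(t)\,\widehat K(rt)|
\le\gamma(0)\,|\widehat K(rt)|,$$
for integer $t$ in discrete time and real $t$ in continuous time. This proves
the decay, so $g_n\in\mathcal{C}^\infty\cap\mathbb{SM}$. Theorem \ref{lsc} and
Lemma \ref{nec} now give the equalities.
\end{proof}

\begin{remark}
If $f$ is even, so are $m_r$, $f_n$ and $g_n$ in Theorem \ref{lsc}. Real
processes therefore have real elementary processes. In Theorem \ref{main} one
first replaces $\Lambda$ by $\Lambda\cup(-\Lambda)$.
\end{remark}

\begin{remark}
One could also multiply $f$ by a smooth partition of unity on the complement
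of $\overline\Lambda$. The partition has to be constructed first, and the
components are then only as smooth as $f$. Applied to the indicator of that
complement, \eqref{sandwich} is such a construction. Applying it to $f$ itself
takes no more work and makes the multiplication unnecessary.
\end{remark}

\begin{remark}
A remark in \cite{DF}, separate from the theorems, concerns Wold regularity,
which in discrete time means $\int_I\log f>-\infty$. Our $g_n$ may vanish on
intervals, and then they are not regular. For regular $f\in S^H$ in discrete
time, one term of the type used in \cite{DF} restores this property. Take
$q<p<1$ and set
$$\phi(\lambda)=\sum_{\lambda_j\in\Lambda\cap I}
|\sin((\lambda-\lambda_j)/2)|^{-p},\qquad h=fe^{-\phi},$$
with $h=0$ on $\Lambda$. By \eqref{growth} and Leibniz's rule, for each
$l\le H$ there is an $M$ such that
$h^{(l)}(\lambda)=O(\delta^{-M}\exp(a\delta^{-q}-\delta^{-p}))$ as
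$\delta=|\lambda-\lambda_j|\to0$. So $h\in F^H_\Lambda$, and $h$ is regular
because $\phi$ is integrable. Applying Theorem \ref{main} to $f-h$ gives
$f=\sum_n2^{-n}(g_n+h)$ outside $\Lambda$, and every $g_n+h$ is a regular
element of $F^H_\Lambda$. This is our only use of \eqref{growth}.
\end{remark}

\section{The analytic class}

Let $\mathcal{A}$ be the class of real analytic spectral densities.
Dacunha-Castelle and Ferm\'{\i}n \cite[Section 4]{DF} point out that a zero of
infinite order prevents disaggregation on $\mathcal{A}$. We follow them in
using Fatou's lemma, but apply it to quotients, which avoids their induction
on derivatives.

\begin{proposition}
Let $f$ be a spectral density, not almost everywhere zero, such that
$f(\lambda)=o(|\lambda-\lambda_0|^k)$ as $\lambda\to\lambda_0$ for every
integer $k\ge0$. Then $f\notin\mathcal{M}(\mathcal{A})$.
\end{proposition}

\begin{proof}
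Suppose that \eqref{mix} holds almost everywhere with analytic components.
Choose points $\lambda_i\to\lambda_0$, $\lambda_i\ne\lambda_0$, at which it
holds. For every $k$,
$$\int\liminf_i\frac{g(\lambda_i,y)}{|\lambda_i-\lambda_0|^k}\,d\mu(y)
\le\lim_i\frac{f(\lambda_i)}{|\lambda_i-\lambda_0|^k}=0.$$
So for $\mu$-almost every $y$ the lower limit is zero for all $k$. If
$g(\cdot,y)$ had a first nonzero Taylor coefficient at $\lambda_0$, of order
$k$, the corresponding limit would be positive. Hence $g(\cdot,y)\equiv0$ for
almost every $y$, and $f=0$ almost everywhere, a contradiction.
\end{proof}

Any nonzero element of $F^\infty_{\{0\}}$ satisfies these hypotheses and
belongs to $S^\infty$. Thus $S^\infty$ is contained in
$\mathcal{M}(\mathcal{C}^\infty)$ but not in $\mathcal{M}(\mathcal{A})$.

\end{document}
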